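# Inverse theorems for splines, Pisot numbers and the smoothness parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the smoothness of $f\in L^q$, $1<q\le\infty$, can be read from its rate of approximation by splines of degree $p\ge1$ and class $C^{p-1}$. The splines have prescribed quasi-uniform knots in an interval, and consecutive mesh sizes $h_k$ are comparable. The classical inverse theorems stop at the order $p+1/q$ unless the knots satisfy a uniform mixing condition. We prove that the inverse theorem of order $s\in(p+1/q,\,p+1]$ holds if and only if no point stays within $O(h_k^{1+s-p-1/q})$ of the knots. For geometrically decreasing $h_k$, mixing is necessary and sufficient at $s=p+1/q$. For the knots $\theta^{-k}\mathbb N$ on the half-line we find all orders at which the inverse theorem fails. It holds at every order $s\le p+1$ other than $p+1/q$ if and only if $\theta$ is not a Pisot number. Exactly for these $\theta$, the lower limit of a spline estimator recovers the smoothness parameter of every square integrable density of smoothness below $p+1$. We also give a sufficient condition for finite elements in any dimension.

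*Mathematics Subject Classification*: 41A27, 41A15, 62G05, 11R06.

*Key words and phrases*: inverse theorem, splines, Besov spaces, smoothness parameter, Pisot numbers.

## 1. Introduction

**Definition 1.1.** Let $\Omega\subset\mathbb R$ be an open interval, bounded or not, and let $1<q\le\infty$. The *smoothness parameter* of $f\in L^q(\Omega)$ is
$$s_q^*(f)=\sup\{s>0: f\in B^s_{q,\infty}(\Omega)\},\qquad \sup\emptyset=0.$$
We write $s^*=s_2^*$.

Fix an integer $p\ge1$ and put
$$\alpha=p+1/q,\qquad \omega(f,t)=\sup_{|u|\le t}\|\Delta_u^{p+1}f\|_q,$$
where the norm is taken over the points at which the difference is defined. The condition $\omega(f,t)=O(t^s)$ means that $f\in B^s_{q,\infty}(\Omega)$ if $0<s<p+1$, and that $f\in W_q^{p+1}(\Omega)$ if $s=p+1$ (see [DL]).

**Definition 1.2.** A sequence of nonempty discrete sets $T_k\subset\Omega$, $k\ge1$, is *admissible* if there are numbers $h_k\searrow0$ and $\Lambda>1$ such that $h_{k+1}\ge h_k/\Lambda$ and $T_k$ divides $\Omega$ into intervals of length between $h_k/\Lambda$ and $h_k$. It is *lacunary* if, in addition, $\sup_k h_{k+1}/h_k<1$.

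Let $\mathbb S_k\subset L^q(\Omega)$ be the space of splines of degree $p$ and class $C^{p-1}$ with knots $T_k$, and let $E_k(f)$ be the distance from $f$ to $\mathbb S_k$. Jackson's inequality gives $E_k(f)\le C\omega(f,h_k)$. The *inverse theorem of order* $s\in(0,p+1]$ is the converse statement:
$$E_k(f)=O(h_k^s)\ \Longrightarrow\ \omega(f,t)=O(t^s)\qquad\text{for every }f\in L^q(\Omega).\tag{$I_s$}$$

The estimators of $s^*(f)$ of Dziedziul, Kucharska and Wolnik [DKW] and of Meller and Jarzębkowska [MJ] measure a rate of spline approximation, so their validity rests on an inverse theorem. For dyadic knots, $(I_s)$ holds when $s<\alpha$ [C]. This is the origin of the restriction $s^*(f)<p+1/2$ in [MJ]. For $s>\alpha$ it is false, because a dyadic spline has $E_k(f)=0$ for large $k$.

Other knots can do better. Inverse and saturation theorems for splines go back to Nitsche [N], Gaier [G] and Richards [R], and they reach the order $p+1$ when all the mesh sizes $1/n$ are used. DeVore and Richards [DR] isolated the relevant property, the *mixing condition*:
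$$\exists_{\rho>0}\ \forall_{k}\ \forall_{t\in T_k}\ \exists_{j>k}\qquad \operatorname{dist}(t,T_j)\ge\rho h_k.\tag{1.1}$$
Conditions of this type underlie the accounts in [Sc, Chapter 6] and [DL, Chapter 12], and Widlund's theorem for finite elements [W].

More recently, Garrigós, Seeger and Ullrich [GSU] reached all orders $s<1$ for the Haar system by adding half-shifted Haar functions. They also proved that for $1/q<s<1$ the usual Haar coefficients give an equivalent norm on functions already known to lie in the Besov space. Lemma 5.2 below is an a priori estimate of that kind.

Condition (1.1) is a uniform requirement on every knot, and we shall see that it fails for $T_k=\theta^{-k}\mathbb N$ whatever $\theta>1$ is. To our knowledge, no necessary and sufficient condition for $(I_s)$ has been given. We find one here. Above the order $\alpha$ no uniformity is needed, and it is enough to test $(I_s)$ on single truncated powers $(x-a)_+^p$, smoothly cut off away from $a$.

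## 2. Main results

The proofs are collected in Section 5.

**Definition 2.1.** A point $a\in\overline\Omega$ is *persistent of order* $\sigma>0$ if
$$\operatorname{dist}(a,T_k)=O(h_k^{1+\sigma})\qquad\text{as }k\to\infty.$$
It is *persistent* if this holds for some $\sigma>0$.

An endpoint of $\Omega$ is never persistent, since its distance from $T_k$ is at least $h_k/\Lambda$.

**Theorem 2.2.** *Let $p\ge1$, $1<q\le\infty$, and let $(T_k)$ be admissible.*

1. *If $0<s<\alpha$, then $(I_s)$ holds.*
2. *If $(T_k)$ is lacunary, then $(I_\alpha)$ holds if and only if (1.1) holds.*
3. *If $\alpha<s\le p+1$, then $(I_s)$ holds if and only if there is no persistent point of order $s-\alpha$. Every $f$ which violates $(I_s)$ has $s_q^*(f)=\alpha$.*

Part 1 and the sufficiency of mixing are classical, and are included to complete the picture.

Recall that a *Pisot number* is a real algebraic integer $\theta>1$ whose other conjugates have modulus less than 1. If it is irrational, let $\theta_*$ be the largest of these moduli. Define
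$$\kappa(\theta)=\begin{cases}\infty&\text{if }\theta\text{ is an integer},\\ \log(1/\theta_*)/\log\theta&\text{if }\theta\text{ is an irrational Pisot number},\\ 0&\text{otherwise.}\end{cases}$$

**Theorem 2.3.** *Let $p\ge1$, $1<q\le\infty$, $\theta>1$, $\Omega=(0,\infty)$ and $T_k=\theta^{-k}\mathbb N$, where $\mathbb N=\{1,2,\dots\}$. For $0<s\le p+1$, the statement $(I_s)$ fails if and only if*
$$\alpha\le s\le\alpha+\kappa(\theta).$$
*In particular, it holds for all $s\in(0,p+1]\setminus\{\alpha\}$ if and only if $\theta$ is not a Pisot number.*

We now apply Theorem 2.2 to estimation. Let $q=2$ and let $K_k$ be the kernel of the orthogonal projection $P_k$ onto $\mathbb S_k$. For independent observations $X_1,X_2,\dots$ with density $f$, put
$$\hat f_k=\frac1{n_k}\sum_{i=1}^{n_k}K_k(\cdot,X_i),\qquad \hat s_k=\log_{h_k}\|\hat f_{k+1}-\hat f_k\|_2 .$$
For $\Omega=\mathbb R$ and $T_k=2^{-k}\mathbb Z$ this is the statistic of [MJ].

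**Theorem 2.4.** *Let $(T_k)$ be admissible and lacunary, and let $n_k\ge h_k^{-2p-3}$. Then*
$$\liminf_{k\to\infty}\hat s_k=s^*(f)\quad a.s.\tag{2.1}$$
*for every density $f\in L^2(\Omega)$ with $s^*(f)<p+1$ and $s^*(f)\ne p+1/2$. Formula (2.1) holds for all densities in $L^2(\Omega)$ with $s^*(f)<p+1$ if and only if there is no persistent point. For the knots of Theorem 2.3, this happens if and only if $\theta$ is not a Pisot number.*

As in [MJ, Theorem 2.2], we do not claim that the whole sequence $\hat s_k$ converges. The bound $p+1$ is the natural limit of the method. Indeed, by Lemma 5.2, a function with $s^*(f)>p+1/2$ and $E_k(f)=O(h_k^s)$ for some $s>p+1$ is a polynomial.

## 3. Extensions

Let now $\Omega\subset\mathbb R^d$ be a product of open intervals, and define $s_q^*$ and $\omega$ as before, with $u\in\mathbb R^d$. Let $\mathcal T_k$ be face-to-face triangulations of $\Omega$. We assume that each simplex of $\mathcal T_k$ has diameter at most $h_k$ and contains a ball of diameter $h_k/\Lambda$, and that
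$$1/\Lambda\le h_{k+1}/h_k\le\gamma<1.$$
No relation between different triangulations is required. Let $T_k$ be the union of the interior $(d-1)$-dimensional faces of $\mathcal T_k$, and let $Z\subset\overline\Omega$ be the set of persistent points in the sense of Definition 2.1.

Fix integers $0\le\mu\le p$; here $p=0$ is allowed. Let $\mathbb P_k\subset L^q(\Omega)$ consist of the functions of class $C^{\mu-1}$ which are polynomials of degree at most $p$ on each simplex. For $\mu=0$ no continuity is imposed. In this setting $E_k(f)$ is the distance from $f$ to $\mathbb P_k$, and the set of *critical orders* is
$$\mathcal C=\{m+1/q: m=\mu,\dots,p\}.$$

**Theorem 3.1.** *Let $1<q\le\infty$ and $s\in(0,p+1]\setminus\mathcal C$. Suppose that $f\in L^q(\Omega)$ satisfies $E_k(f)=O(h_k^s)$ but not $\omega(f,t)=O(t^s)$. Then $s_q^*(f)\in\mathcal C$, and the projection of $Z$ onto some coordinate hyperplane is not a null set (for $d=1$, this means $Z\neq\emptyset$).*

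*In particular, if the Hausdorff measure $\mathcal H^{d-1}(Z)$ is zero, then $(I_s)$ holds for all $s\in(0,p+1]\setminus\mathcal C$.*

For $d\ge2$ we do not claim that the condition $\mathcal H^{d-1}(Z)=0$ is necessary in general. For the standard uniform meshes, however, there is again an equivalence. The *Freudenthal triangulation* of $(0,\infty)^d$ with step $h$ is cut out by the hyperplanes $x_i+\dots+x_j\in h\mathbb N$, $1\le i\le j\le d$.

**Corollary 3.2.** *Let $d\ge2$, $p\ge1$, $\mu=0$ and $1<q\le\infty$. Let $\mathcal T_k$ be the Freudenthal triangulation with step $\theta^{-k}$, where $\theta>1$. Then $(I_s)$ holds for all $s\in(0,p+1]\setminus\mathcal C$ if and only if $\theta$ is not a Pisot number.*

The positive half passes to all subspaces of $\mathbb P_k$, for instance to Lagrange finite elements.

## 4. Examples

Table 1 illustrates Theorem 2.3. For $\theta=2+\sqrt2$ the inverse theorem is lost on an interval of orders and then becomes true again.

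**Table 1.** Orders at which $(I_s)$ fails for $T_k=\theta^{-k}\mathbb N$ and $q=2$

| $\theta$ | $\kappa(\theta)$ | orders $s$ |
|---|---|---|
| $2$ | $\infty$ | $[p+1/2,\ p+1]$ |
| $(1+\sqrt5)/2$ | $1$ | $[p+1/2,\ p+1]$ |
| $2+\sqrt2$ | $0.43\ldots$ | $[p+1/2,\ p+0.93\ldots]$ |
| $3/2,\ \sqrt2,\ e$ | $0$ | $p+1/2$ only |

Write $\|x\|_{\mathbb Z}$ for the distance from $x$ to the integers. If $T_k$ divides $(0,1)$ into $m_k$ equal parts, then $a\in(0,1)$ is persistent of order $\sigma$ exactly when $\|m_ka\|_{\mathbb Z}=O(m_k^{-\sigma})$.

For $m_k=2^k+1$ there is no such point. Indeed, $2m_k-m_{k+1}=1$, so $\|m_ka\|_{\mathbb Z}\to0$ forces $a\in\mathbb Z$. Thus one more subinterval at each dyadic level restores $(I_s)$ on the whole of $(\alpha,p+1]$.

If the $m_k$ are the Fibonacci numbers $2,3,5,\dots$, then consecutive partitions have no common knot. Nevertheless, $(\sqrt5-1)/2$ is persistent of order 1, and $(I_s)$ fails on the whole of $(\alpha,p+1]$.

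Finally, the shifted knots $2^{-k}(\mathbb Z+1/2)$ on $\mathbb R$ satisfy (1.1) with $\rho=1/4$. So both cases in part 2 of Theorem 2.2 occur.

## 5. Proofs

The positive constants $C,c$ may change from line to line. For $q=\infty$, sums and integrals of $q$th powers are replaced by suprema. We denote by $e_m(f,U)$ the distance in $L^q(U)$ from $f$ to the polynomials of degree at most $m$. Scaled equivalences of norms on polynomials are used without comment.

We need three standard facts.

**(A)** *Whitney's inequality* [DS]. For a cube $Q$ of side $r$,
$$e_p(g,Q)^q\le Cr^{-d}\int_{|u|\le r}\int_{\{x:\ x,\,x+(p+1)u\in Q\}}|\Delta_u^{p+1}g(x)|^q\,dx\,du .$$

**(B)** *Coordinate differences* [BIN, §18]. Let $\Omega$ be a product of intervals, $f\in L^q(\Omega)$ and $0<s<m+1$. If $\|\Delta_u^{m+1}f\|_q=O(|u|^s)$ for $u$ parallel to the coordinate axes, then $f\in B^s_{q,\infty}(\Omega)$.

**(C)** *Locality of spline approximation*, which follows from the existence of local quasi-interpolating projections [DL, Chapter 5]. For an interval $K$ of the partition given by $T_k$, let $\tilde K$ be its union with up to $p$ neighbours on each side. Then
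$$E_k(f)^q\le C\sum_K\inf_{g\in\mathbb S_k}\|f-g\|^q_{L^q(\tilde K)}.$$

We begin with Theorem 3.1, whose lemmas are also needed in dimension one.

### 5.1. Proof of Theorem 3.1

**Lemma 5.1.** *For every $g\in\mathbb P_k$ there are $b_\mu,\dots,b_p\ge0$ such that*
$$\omega(g,r)\asymp\sum_{i=\mu}^p b_ir^{i+1/q}\qquad(0<r\le h_k),$$
*with constants depending only on $d,p,q,\Lambda$.*

*Proof.* For an interior face $F$, let $R_F$ be the difference of the two polynomials representing $g$ on its sides. Put
$$b_i^q=\sum_F\int_F|D^iR_F|^q\,d\mathcal H^{d-1},$$
where $D^i$ is the array of all derivatives of order $i$. Then $b_i=0$ for $i<\mu$.

Let $|u|\le r$. For almost every $x$, the segment from $x$ to $x+(p+1)u$ crosses a bounded number of faces $F$, transversally, at points $y_F$. Along it, $g$ is a single polynomial plus the terms $\pm R_F$, each switched on at $y_F$. By Taylor's formula,
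$$|\Delta_u^{p+1}g(x)|\le C\sum_F\sum_i r^i|D^iR_F(y_F)|.$$
The points $x$ whose segment crosses a given $F$ have the form $y-\tau u$ with $y\in F$ and $0\le\tau\le p+1$. The Jacobian of this parametrisation is at most $r$. Integration gives the upper bound.

For the lower bound, let $F'$ be $F$ shrunk by the factor $1/2$ about its barycentre. For $y\in F'$ and a small fixed $c$, the cube $Q_y$ with centre $y$ and side $cr$ lies in the two simplices adjacent to $F$, and $F$ bisects it. Comparing both polynomial pieces with a best approximation on $Q_y$, we get
$$r^{i+d/q}|D^iR_F(y)|\le Ce_p(g,Q_y).$$
Raise this to the power $q$, apply (A), integrate over $F'$ and sum over $F$. A given point belongs to $Q_y$ only for a set of $y$ of $\mathcal H^{d-1}$-measure at most $Cr^{d-1}$. Hence
$$r^{iq+d}\sum_F\int_{F'}|D^iR_F|^q\,d\mathcal H^{d-1}\le Cr^{d-1}\omega(g,r)^q.$$
The norms of a polynomial on $F'$ and on $F$ are equivalent, so $b_ir^{i+1/q}\le C\omega(g,r)$. ∎

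**Lemma 5.2.** *Let $s>0$, $s\notin\mathcal C$ and $E_k(f)=O(h_k^s)$. Let $\alpha_-$ be the largest element of $\mathcal C$ below $s$. If there is no such element, or if $s_q^*(f)>\alpha_-$, then $\omega(f,t)=O(t^s)$.*

*Proof.* Let $\alpha_+$ be the smallest element of $\mathcal C$ above $s$. Terms involving a nonexistent $\alpha_\pm$ are to be omitted. By Lemma 5.1, for $g\in\mathbb P_k$, $r\le h_k$ and $0<\lambda<1$,
$$\omega(g,\lambda r)\le C\lambda^{\alpha_+}\omega(g,r)+C\lambda^{-\alpha_-}\omega(g,\lambda^2r),$$
with $C$ independent of $\lambda$. Given $r\le h_1$, choose $k$ with $r\le h_k\le\Lambda r$ and $g\in\mathbb P_k$ with $\|f-g\|_q=O(r^s)$. It follows that the numbers $\Phi_l=\lambda^{-ls}\omega(f,\lambda^lh_1)$ satisfy
$$\Phi_{l+1}\le A\Phi_l+B\Phi_{l+2}+M,\qquad A=C\lambda^{\alpha_+-s},\quad B=C\lambda^{s-\alpha_-},\tag{5.1}$$
where $M$ depends on $f$ and $\lambda$ but not on $l$.

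If $\alpha_-$ exists, then $\omega(f,t)=O(t^{s_0})$ for some $s_0\in(\alpha_-,s)$. Fix $\lambda$ so small that $A,B\le1/4$ and, in this case, $2B<\lambda^{s-s_0}$.

Suppose that $(\Phi_l)$ is unbounded. Then $\Phi_{l+1}\ge\Phi_l$ and $\Phi_{l+1}>4M$ for some $l$, and (5.1) gives $\Phi_{l+1}\le2B\Phi_{l+2}$. This is impossible if the term with $B$ is absent. Otherwise the same two conditions hold at $l+1$, and by induction $\Phi_l\ge c(2B)^{-l}$ for large $l$. This contradicts $\Phi_l=O(\lambda^{-l(s-s_0)})$. ∎

The next lemma lowers the degree while keeping the triangulations.

**Lemma 5.3.** *Let $0\le m\le p$, $0<s<m+1$ and $E_k(f)=O(h_k^s)$. Then there are functions $g_k$, polynomial of degree at most $m$ on each simplex of $\mathcal T_k$, such that $\|f-g_k\|_q=O(h_k^s)$.*

*Proof.* Choose $S_k\in\mathbb P_k$ with $\|f-S_k\|_q=O(h_k^s)$. Let $V_k=\|D^{m+1}S_k\|_q<\infty$, the derivatives being taken inside the simplices.

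Let $j<k$. A simplex $K\in\mathcal T_k$ meets a bounded number of simplices of $\mathcal T_j$, so one of the intersections has volume at least $ch_k^d$. Being convex and of diameter at most $h_k$, it contains a ball $U$ of radius $ch_k$. Both $S_k$ and $S_j$ are polynomials on $U$, whence
$$\|D^{m+1}S_k\|_{L^q(K)}\le C\|D^{m+1}S_j\|_{L^q(U)}+Ch_k^{-m-1}\|S_k-S_j\|_{L^q(U)}.$$
Summing over $K$ gives $V_k\le C_0V_j+Ch_k^{-m-1}h_j^s$, with $C_0$ independent of $j$ and $k$.

Take $j=k-L$, where $C_0\gamma^{L(m+1-s)}\le1/2$. Then $v_k=h_k^{m+1-s}V_k$ satisfies $v_k\le v_{k-L}/2+C$, and so it is bounded. On each simplex let $g_k$ be the Taylor polynomial of $S_k$ of degree $m$ at the barycentre. Then $\|S_k-g_k\|_q\le Ch_k^{m+1}V_k=O(h_k^s)$. ∎

The last two lemmas are one-dimensional. In them $\beta=m+1/q$, and breakpoints may be arbitrarily close to each other.

**Lemma 5.4.** *Let $g$ be a piecewise polynomial of degree at most $m$ with at most $N$ breakpoints in a compact interval $I$, and let $\lambda\in\{1/2,1/3,\dots\}$. Then there is a closed interval $I'\subset I$ of length $\lambda|I|$ such that*
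$$e_m(g,I)\le C_1\lambda^{-\beta}e_m(g,I'),\qquad C_1=C_1(m,q,N).$$

*Proof.* We may take $I=[0,1]$. Let $I_i=[(i-1)\lambda/2,(i+1)\lambda/2]$ for $1\le i<2/\lambda$, and let $R_i$ be a best polynomial approximation to $g$ on $I_i$, with error $\varepsilon_i$. Extrapolating from $I_i\cap I_{i+1}$, we obtain
$$\|R_i-R_{i+1}\|_{L^q(I)}\le C\lambda^{-\beta}(\varepsilon_i+\varepsilon_{i+1}).$$
Since $|g-R_1|\le\sum_i|g-R_i|\mathbf 1_{I_i}+\sum_i|R_i-R_{i+1}|$, we get $e_m(g,I)\le C\lambda^{-\beta}\sum_i\varepsilon_i$. At most $2N$ of the $\varepsilon_i$ are nonzero. Take for $I'$ an interval with the largest one. ∎

**Lemma 5.5.** *Let $\Omega$ be an interval, $f\in L^q(\Omega)$ and $\tau>\beta$. Let $g_k$ be piecewise polynomials of degree at most $m$, with at most $N$ breakpoints in every interval of length $h_k$. Then at least one of the following holds.*

(a) *For all $0<r\le\min(h_1,|\Omega|)$ and $0<u\le r/(2m+2)$,*
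$$\|\Delta_u^{m+1}f\|_q\le Cr^\tau\sum_{k:\ h_k\le\Lambda r}h_k^{-\tau}\|f-g_k\|_q,\qquad C=C(m,q,\tau,N,\Lambda).$$

(b) *There are $a\in\overline\Omega$, $\tau'\in(\beta,\tau)$ and $c>0$ such that*
$$e_m(f,\Omega\cap[a-\rho,a+\rho])\ge c\rho^{\tau'}\qquad\text{for all small }\rho>0.\tag{5.2}$$

*In case* (b), *every piecewise polynomial $g$ of degree at most $m$ with breakpoint set $T$ and with $\|f-g\|_q$ small enough satisfies*
$$\operatorname{dist}(a,T)\le(\|f-g\|_q/c)^{1/\tau'}.\tag{5.3}$$

*Proof.* Put $\tau'=(\beta+\tau)/2$, and fix $\lambda$ as in Lemma 5.4 with $2C_1\lambda^{-\beta}\le\lambda^{-\tau'}$. For a closed interval $I\subset\overline\Omega$ of length $r\le h_1$, let
$$M(I)=\sum_{k:\ h_k\le\Lambda r}h_k^{-\tau}\|f-g_k\|_{L^q(I)}.$$
Given a closed interval $J\subset I$, choose $k$ with $|J|\le h_k\le\Lambda|J|$ and apply Lemma 5.4 to $g_k$. We find $J'\subset J$ of length $\lambda|J|$ with
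$$e_m(f,J)\le\tfrac12\lambda^{-\tau'}e_m(f,J')+C_2M(I)|J|^\tau,\tag{5.4}$$
where $C_2=C_2(m,q,\tau,N,\Lambda)$. Call $J$ *large* if $e_m(f,J)>2C_2M(I)|J|^\tau$. If $J$ is large, then (5.4) gives $e_m(f,J')\ge\lambda^{\tau'}e_m(f,J)$. As $\tau'<\tau$, the interval $J'$ is large too.

If some $I$ is itself large, we obtain nested intervals $I_l$ with
$$|I_l|=\lambda^lr,\qquad e_m(f,I_l)\ge\lambda^{l\tau'}e_m(f,I)>0.$$
Their common point $a$ satisfies (5.2). Inequality (5.3) follows, because $g$ is a polynomial on $\Omega\cap(a-\rho,a+\rho)$ whenever $\rho\le\operatorname{dist}(a,T)$.

Otherwise $e_m(f,I)\le2C_2M(I)|I|^\tau$ for all $I$. Cover $\overline\Omega$ by subintervals $I$ of length $r$ with bounded overlap, so that each subinterval of length $r/2$ lies in one of them. Then $\|\Delta_u^{m+1}f\|_q^q\le C\sum_Ie_m(f,I)^q$, and Minkowski's inequality gives (a). ∎

We can now prove the theorem. By Lemma 5.2, $\alpha_-$ exists and $s_q^*(f)\le\alpha_-<s$. Suppose that $s_q^*(f)\notin\mathcal C$, and choose $s'\in(s_q^*(f),s)$ with $[s_q^*(f),s']\cap\mathcal C=\emptyset$. The same lemma, applied at $s'$, gives $f\in B^{s'}_{q,\infty}(\Omega)$, which is absurd. Hence $s_q^*(f)=m+1/q$ with $\mu\le m\le p$.

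Since $q>1$, we can choose
$$m+1/q<\tau<s'<\min(s,m+1).$$
Let $g_k$ be given by Lemma 5.3 for the order $s'$, and consider the lines parallel to one coordinate axis. On almost every such line, $g_k$ has its breakpoints in $T_k$, with at most $N(d,\Lambda)$ of them in any interval of length $h_k$. Moreover, $\sum_kh_k^{-\tau}\|f-g_k\|_q<\infty$, so on almost every line the norm of $f-g_k$ is $O(h_k^\tau)$. If case (b) of Lemma 5.5 occurs on such a line, then (5.3) gives $\operatorname{dist}(a,T_k)=O(h_k^{\tau/\tau'})$, and the line meets $Z$.

Suppose that all coordinate projections of $Z$ are null. Then (a) holds on almost every line, with the same constant. Taking the $L^q$ norm over the lines, we get, for $u$ parallel to any axis and small $r=(2m+2)|u|$,
$$\|\Delta_u^{m+1}f\|_q\le Cr^\tau\sum_{k:\ h_k\le\Lambda r}h_k^{s'-\tau}\le C|u|^{s'}.$$
By (B), $s_q^*(f)\ge s'$, a contradiction. ∎

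### 5.2. Proof of Theorem 2.2

Start from $k=1$ and pass repeatedly to the first index at which the mesh size has at least halved. This gives a lacunary subsequence $\mathcal K$ with consecutive ratios in $[1/(2\Lambda),1/2]$. Theorem 3.1 for this subsequence, with $d=1$ and $\mu=p$, yields part 1 and the last assertion of part 3.

For the counterexamples we need an upper bound. Let $t\in\Omega$, let $f\in L^q(\Omega)$ be of class $C^{p+1}$ off $t$, and put $U_j=\{x\in\Omega:|x-t|\le(2p+2)h_j\}$. Then for every real $v$,
$$\begin{aligned}E_j(f)\le C\Big(&h_j^{p+1}\|f^{(p+1)}\|_{L^q(|x-t|\ge h_j)}+\|f-v(\cdot-t)_+^p\|_{L^q(U_j)}\\&+|v|\operatorname{dist}(t,T_j)\,h_j^{\alpha-1}\Big).\end{aligned}\tag{5.5}$$
This follows from (C). On the sets $\tilde K$ contained in $\{|x-t|\ge h_j\}$ we use Taylor polynomials. The remaining ones lie in $U_j$, and on them we use $v(x-t')_+^p$, where $t'$ is a knot nearest to $t$.

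*Part 3, necessity.* Let $a$ be persistent of order $s-\alpha$. Take $0\le\chi\in C_c^\infty(\Omega)$ equal to 1 near $a$, and put
$$f(x)=\chi(x)(x-a)_+^p.\tag{5.6}$$
By (5.5) with $t=a$ and $v=1$, we have $E_j(f)=O(h_j^s)$. On the other hand, for small $u>0$,
$$\Delta_u^{p+1}f(x)=f(x+(p+1)u)\ge(u/2)^p\quad\text{if }x+(p+1)u-a\in[u/2,u].\tag{5.7}$$
So $\omega(f,u)\ge cu^\alpha$, and $(I_s)$ fails.

*Part 3, sufficiency.* Let $f$ violate $(I_s)$, and choose $S_k\in\mathbb S_k$ with $\|f-S_k\|_q=O(h_k^s)$. Apply Lemma 5.5 to $(S_k)_{k\in\mathcal K}$, with $m=p$ and $\tau\in(\alpha,s)$. Case (a) would give $\omega(f,t)=O(t^s)$. So (5.2) holds at some point $a$, with $\tau'<s$. By (5.3), $\operatorname{dist}(a,T_k)=o(h_k)$ along the whole sequence. In particular, $a\in\Omega$.

Let $t_k$ be the knot of $T_k$ nearest to $a$, and let $v_k$ be the jump of $S_k^{(p)}/p!$ at $t_k$. Put
$$J_k=\{x:|x-a|\le h_k/(4\Lambda^2)\}.$$
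Let $k$ be large, $j\ge k$ and $h_j\ge h_k/(2\Lambda)$. The only knots of $S_j$ and $S_k$ in $J_k$ are then $t_j$ and $t_k$, and they lie in the middle third. Thus $S_j-S_k$ is a polynomial on each outer third, and the two polynomials differ by
$$R(x)=v_j(x-t_j)^p-v_k(x-t_k)^p.$$
Hence $\|R\|_{L^q(J_k)}=O(h_k^s)$. The coefficients of $(x-t_k)^p$ and $(x-t_k)^{p-1}$ in $R$ give
$$|v_j-v_k|\le Ch_k^{s-\alpha},\qquad |v_j|\,|t_j-t_k|\le Ch_k^{1+s-\alpha}.\tag{5.8}$$

Use (5.8) to pass from $k$ to the next index in $\mathcal K$, and then sum along $\mathcal K$. The first inequality shows that $v_k=v+O(h_k^{s-\alpha})$ for some $v$. If $v=0$, then
$$e_p(f,J_k)\le\|f-S_k\|_q+C|v_k|h_k^\alpha=O(h_k^s),$$
contrary to (5.2). So $v\ne0$. Summing the second inequality in the same way, we obtain $|t_k-a|=O(h_k^{1+s-\alpha})$. Thus $a$ is persistent of order $s-\alpha$.

*Part 2, sufficiency.* Assume (1.1) and $\|f-S_k\|_q=O(h_k^\alpha)$. The index $j$ in (1.1) satisfies $h_j\ge\rho h_k$, so by lacunarity $j\le k+L$ for a fixed $L$.

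Let $J$ be the interval with centre $t\in T_k$ and radius $\min(\rho,1/(2\Lambda))h_k$. Since $S_j$ is a polynomial on $J$, the jump of $S_k^{(p)}$ at $t$ is at most $Ch_k^{-\alpha}\|S_k-S_j\|_{L^q(J)}$ in modulus. These intervals do not overlap, so the number $b_p$ of Lemma 5.1 for $S_k$ satisfies
$$b_p\le Ch_k^{-\alpha}\sum_{j=k+1}^{k+L}\|S_k-S_j\|_q\le C.$$
Therefore $\omega(f,h_k)=O(h_k^\alpha)$, which proves $(I_\alpha)$.

*Part 2, necessity.* If $(I_\alpha)$ holds, then the closed graph theorem gives
$$\sup_{u>0}u^{-\alpha}\omega(f,u)\le C\Big(\|f\|_q+\sup_jh_j^{-\alpha}E_j(f)\Big).\tag{5.9}$$
Suppose that (1.1) fails, and let $L$ be large. There are $k$ and $t\in T_k$ such that, with $r=h_k/\Lambda$,
$$\operatorname{dist}(t,T_j)\le re^{-3L}/L\qquad\text{for all }j>k.$$
Fix $W\in C_c^\infty((0,3))$ with $0\le W\le1$ and $W=1$ on $[1,2]$. Put $w(y)=LW(y/L)$ and
$$f(t+x)=\begin{cases}x^p\,w(\log(r/x))&\text{if }x>0,\\0&\text{if }x\le0.\end{cases}$$
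The derivatives $w',\dots,w^{(p+1)}$ are bounded independently of $L$, and $w(0)=0$. Hence $\|f\|_q\le Cr^\alpha\le C$ and $|f^{(p+1)}(t+x)|\le C/x$ for $x>0$.

Apply (5.5) with $v=w(\log(r/h_j))$. The first term is at most $Ch_j^\alpha$, because $q>1$. So is the second, because
$$|f(t+x)-vx^p|\le Cx^p|\log(x/h_j)|\qquad(x>0).$$
If $v\neq0$, then $re^{-3L}<h_j<r$. In this case $j>k$ and $|v|\operatorname{dist}(t,T_j)\le h_j$, so the third term is at most $h_j^\alpha$. Thus the right-hand side of (5.9) is bounded independently of $L$.

For $u=re^{-L}$, however, $f(t+x)=Lx^p$ when $u/2\le x\le u$. As in (5.7), we get $\omega(f,u)\ge cLu^\alpha$. This contradicts (5.9) for large $L$. ∎

### 5.3. Proof of Theorem 2.3

Here $h_k=\theta^{-k}$. We first show that (1.1) fails. Given $\rho\in(0,1/2)$, choose $L$ with $\theta^{-L}<\rho$. By Dirichlet's theorem there is $n\in\mathbb N$ with $\|n\theta^i\|_{\mathbb Z}<\rho$ for $1\le i\le L$. The knot $t=n\theta^{-k}$ then satisfies $\operatorname{dist}(t,T_j)<\rho h_k$ for $k<j\le k+L$. For larger $j$ the same holds because $h_j<\rho h_k$. So $(I_\alpha)$ fails for every $\theta$.

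By Theorem 2.2, it remains to prove that, for $\sigma>0$,
$$\exists_{a>0}\quad\|a\theta^k\|_{\mathbb Z}=O(\theta^{-\sigma k})\qquad\Longleftrightarrow\qquad\sigma\le\kappa(\theta).\tag{5.10}$$
Pisot's theorem ([P], [Sa, Chapter I]) states that if $\theta>1$, $a\ne0$ and $\sum_k\|a\theta^k\|_{\mathbb Z}^2<\infty$, then $\theta$ is a Pisot number. The case of exponential decay, which is all we need, goes back to Thue and Hardy. This proves (5.10) when $\theta$ is not a Pisot number. For an integer $\theta$, take $a=1$.

Let finally $\theta=\theta_1$ be a Pisot number with other conjugates $\theta_2,\dots,\theta_\nu$, where $\nu\ge2$. We use the usual trace argument. Since $\sum_i\theta_i^k$ is an integer, $a=1$ works for $\sigma\le\kappa(\theta)$.

Conversely, let $a\theta^k=A_k+\varepsilon_k$ with $a>0$, $A_k\in\mathbb Z$ and $\varepsilon_k=O(\theta^{-\sigma k})$. If $\sum_lc_lx^l$ is the minimal polynomial of $\theta$, then the integers $\sum_lc_lA_{k+l}=-\sum_lc_l\varepsilon_{k+l}$ vanish for large $k$. Since the trace form is nondegenerate, there is $b\in\mathbb Q(\theta)$ with $A_k=\operatorname{Tr}(b\theta^k)$ for large $k$. Division by $\theta^k$ shows that $b=a$. Hence
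$$\varepsilon_k=-\sum_{i=2}^\nu a_i\theta_i^k,$$
where the conjugates $a_i$ of $a$ are nonzero. Inverting a Vandermonde matrix, we get $\max_{0\le l\le\nu-2}|\varepsilon_{k+l}|\ge c\theta_*^k$. Thus $\sigma\le\kappa(\theta)$. ∎

### 5.4. Proof of Theorem 2.4

For $g\in\mathbb S_k$ we have $|g(y)|^2\le Ch_k^{-1}\|g\|_2^2$. Hence $\|K_k(\cdot,y)\|_2^2\le C/h_k$, and
$$\mathbb E\|\hat f_k-P_kf\|_2^2\le\frac C{n_kh_k}\le Ch_k^{2p+2}.$$
By lacunarity, the series $\sum_kh_k^{-2s}\|\hat f_k-P_kf\|_2^2$ has finite expectation for each $s<p+1$. So, almost surely, $\|\hat f_k-P_kf\|_2=O(h_k^s)$ for all such $s$. Moreover,
$$\|P_{k+1}f-P_kf\|_2\le E_k(f)+E_{k+1}(f),\qquad E_k(f)\le\sum_{j\ge k}\|P_{j+1}f-P_jf\|_2.$$
Thus, for $0<s<p+1$, the relation $\|\hat f_{k+1}-\hat f_k\|_2=O(h_k^s)$ is almost surely equivalent to $E_k(f)=O(h_k^s)$. With $\bar s=\sup\{s\ge0:E_k(f)=O(h_k^s)\}$, this gives
$$\min\big(\liminf_k\hat s_k,\ p+1\big)=\min(\bar s,\ p+1)\quad\text{a.s.}$$

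Let $s^*(f)<p+1$. By Jackson's inequality, $\bar s\ge s^*(f)$. If the inequality is strict, then $f$ violates $(I_s)$ for some $s\ne\alpha$. By Theorem 2.2, $s^*(f)=p+1/2$ and a persistent point exists. In all other cases (2.1) holds.

Conversely, if $a$ is persistent, then a multiple of (5.6) is a density with $s^*(f)=p+1/2<\bar s$, and (2.1) fails. The last assertion follows from (5.10). ∎

### 5.5. Proof of Corollary 3.2

Here $h_k$ is a constant multiple of $\theta^{-k}$. Suppose that $\theta$ is not a Pisot number. The set $Z$ is a countable union of bounded sets $Y$, on each of which $\operatorname{dist}(x,T_k)\le h_k^{1+\sigma}$ for $k\ge k_0$, with fixed $\sigma>0$ and $k_0$. By Theorem 3.1, it suffices to show that $\mathcal H^{d-1}(Y)=0$.

Let $\mathcal N(r)$ be the least number of balls of radius $r$ covering $Y$. Such a ball meets a bounded number of the hyperplanes of a level with $h_k\asymp r$. Hence, for small $r$,
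$$\mathcal N(r^{1+\sigma})\le Cr^{-\sigma(d-1)}\mathcal N(r).$$
Iterating $O(\log k)$ times, we obtain $\mathcal N(h_k)\le Ck^bh_k^{1-d}$ for some $b$.

Let $Y_k$ consist of the points of $Y$ which lie within $h_k^{1+\sigma}$ of two nonparallel hyperplanes, one of level $k$ and one of level $k+1$. Only finitely many directions occur, so $Y_k$ is covered by $C\mathcal N(h_k)h_k^{-\sigma(d-2)}$ balls of radius $h_k^{1+\sigma}$. The sum of the $(d-1)$th powers of their radii is at most $Ck^bh_k^\sigma$, which is summable in $k$. Therefore $\mathcal H^{d-1}(\limsup_kY_k)=0$.

If $x\in Y\setminus\limsup_kY_k$, then the hyperplanes close to $x$ are eventually all parallel. So for a single sum $a=x_i+\dots+x_j$ we have
$$\operatorname{dist}(a\theta^k,\mathbb N)=O(\theta^{-\sigma k}).$$
This forces $a>0$ and contradicts (5.10). Hence $\mathcal H^{d-1}(Y)=0$.

Now let $\theta$ be a Pisot number. There are $\sigma>0$ and $t_k\in\theta^{-k}\mathbb N$ with $t_k=1+O(h_k^{1+\sigma})$. Put $f(x)=\chi(x)(x_1-1)_+^p$, where $\chi\in C_c^\infty(\Omega)$ equals 1 near $(1,\dots,1)$. The function $\chi(x)(x_1-1)^p\mathbf 1_{\{x_1>t_k\}}$ is uniformly smooth on the simplices of $\mathcal T_k$, and its distance from $f$ in $L^q$ is $O(h_k^{(1+\sigma)\alpha})$. So $E_k(f)=O(h_k^s)$ for
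$$s=\min\big(p+1,(1+\sigma)\alpha\big)>\alpha.$$
As in (5.7), $\omega(f,u)\ge cu^\alpha$ for small $u$, and $(I_s)$ fails. ∎
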